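# Linear second-order cone complementarity reformulation for quadratic robust Nash equilibrium problems with ellipsoidal uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-person games with mixed strategies and quadratic costs in which each cost matrix and each perceived strategy of an opponent ranges independently over its own uncertainty set. When these sets are Euclidean balls, Nishimura, Hayashi and Fukushima characterized the robust Nash equilibria by a nonlinear semidefinite complementarity problem. They asked for a linear reformulation and for an extension to ellipsoids. We obtain both at once, using only second-order cones. For arbitrary ellipsoids, provided that the worst case of each player's own quadratic term is convex, the equilibria form a coordinate projection of the solution set of an explicit linear second-order cone complementarity problem. This problem has polynomial size, is strictly feasible, and has a copositive-plus matrix. At feasible points, its residual gives a Hölder bound on the players' regrets. In the original spherical setting with a fixed number of players, the number of unknowns drops from quartic to linear in the number of pure strategies.

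**Keywords.** robust Nash equilibrium, ellipsoidal uncertainty, second-order cone complementarity, copositive-plus matrix, error bound

## 1 Introduction

A player who does not know the data of a game may average over a prior distribution, as in Harsanyi's model [10], or may guard against the worst data in a prescribed set. The second attitude leads to the *robust Nash equilibrium*, due to Aghassi and Bertsimas [1] and to Hayashi, Yamashita and Fukushima [11]. Without uncertainty, the equilibria of a polymatrix game solve a linear complementarity problem [6, 14]. It is natural to ask how much of this structure survives in the robust model.

With Euclidean uncertainty in the cost matrices alone, or in the opponents' strategies alone, the equilibria solve a second-order cone complementarity problem (SOCCP) [11, 17]. Luo [16] treated sets for which the players solve linear programs. Nishimura, Hayashi and Fukushima [18, Theorem 3.2] allowed Euclidean balls for both kinds of data, with at least three pure strategies per player, and arrived at a *nonlinear* semidefinite complementarity problem (SDCP). They left two questions open: whether a *linear* SDCP is possible, and whether the balls can be replaced by *ellipsoids*.

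Other work bears on each question. Hildebrand's description of Lorentz-positive maps [12] expresses the maximum of a bilinear function over two ellipsoids as a semidefinite program; see Burer and Anstreicher [3]. Used in the argument of [18], it leads to a larger SDCP that is still nonlinear. Ickstadt, Theobald, Tsigaridas and Varvitsiotis [15] obtained a linear SDCP for semidefinite network games, but their payoffs are bilinear, which the worst-case costs here are not.

In this paper we answer both questions by constructing a *linear SOCCP* (Theorem 3.6). It allows an arbitrary ellipsoid for each cost matrix and each perceived strategy, and any numbers of pure strategies. As in [18], the uncertain quantities vary independently, and the worst case of each player's own quadratic term must be convex. For two players with $k\ge3$ pure strategies each, the comparison is as follows.

| Reformulation | Uncertainty sets | Problem class | Scalar unknowns |
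|---|---|---|---|
| [18] | balls | nonlinear SDCP | order $k^4$ |
| method of [18] with [12] | ellipsoids | nonlinear SDCP | order $k^6$ |
| Theorem 3.6 | balls | linear SOCCP | $O(k)$ |
| Theorem 3.6 | ellipsoids | linear SOCCP | $O(k^3)$ |

Linearity alone would say little, because conic complementarity conditions can encode quadratic equations. Our SOCCP is moreover strictly feasible and copositive-plus, and its feasible points with small residual give approximate equilibria. The construction also yields a finite pivoting method for approximate equilibria. It does not proceed by writing the players' problems as second-order cone programs, which is impossible for general ellipsoids (Example 4.2).

We add auxiliary variables that are forced to describe a worst case at every solution. Computing through equilibrium conditions in this way is an idea from the game gadgets of [5] and the pseudogates of [9]. The treatment of concave games in [9] presupposes access to supergradients. Here the corresponding vectors come from *global* maximizers of a nonconcave function, and producing them is the main task (Lemmas 3.3 and 3.4). For this we also use the trust-region test in [3], whose authors attribute the idea of such a test to Nemirovski, and the known convexification of trust-region problems by an eigenvalue shift (see [13]).

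Section 2 fixes the model and converts polynomial variational inequalities into linear SOCCPs. Section 3 proves the reformulation. Section 4 gives three examples that mark its limits, and Section 5 lists remaining questions.

We write $\mathbb B^k$ for the closed Euclidean unit ball in $\mathbb R^k$, $\Delta^k$ for the unit simplex, and $\mathbf 1$ for a vector of ones. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the trace inner product. The symmetric and positive semidefinite matrices of order $k$ form $\mathcal S^k$ and $\mathcal S^k_+$. A second-order cone is a set $\{(z_0,\bar z)\mid z_0\ge\|\bar z\|\}$; the half-line $\mathbb R_+$ counts as one.

## 2 Preliminaries

### 2.1 Robust Nash equilibria of quadratic games

Player $i\in\{1,\dots,N\}$ chooses $x^i\in S_i:=\Delta^{m_i}$. Put $m:=\sum_i m_i$, $S:=\prod_iS_i$ and $\mathbf x:=(x^1,\dots,x^N)$. The cost of player $i$ is

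$$\tfrac12(x^i)^\top\hat A_{ii}x^i+\sum_{j\ne i}(x^i)^\top\hat A_{ij}\hat x^j,$$

where the player knows only that $\hat A_{ij}\in D_{ij}$ and $\hat x^j\in X_{ij}(x^j)$ for given nonempty compact sets. These quantities vary independently, so the worst cost is

$$\tilde f_i(x^i,x^{-i})=\psi_i(x^i)+\sum_{j\neq i}\phi_{ij}(x^i,x^j),\tag{2.1}$$

where

$$\psi_i(x):=\max_{\hat A\in D_{ii}}\tfrac12x^\top\hat Ax,\qquad \phi_{ij}(x,y):=\max_{\hat A\in D_{ij},\ \hat y\in X_{ij}(y)}x^\top\hat A\hat y .$$

**Definition 2.1.** The *regret* of $\mathbf x\in S$ is

$$\operatorname{reg}(\mathbf x):=\max_i\ \max_{x'\in S_i}\big(\tilde f_i(x^i,x^{-i})-\tilde f_i(x',x^{-i})\big).$$

A profile with zero regret is a *robust Nash equilibrium*.

### 2.2 Linear SOCCP reformulation of a polynomial variational inequality

Given a product $\mathcal K$ of second-order cones, the linear SOCCP asks for $\zeta$ with

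$$\zeta\in\mathcal K,\qquad M\zeta+q\in\mathcal K,\qquad \operatorname{res}(\zeta):=\zeta^\top(M\zeta+q)=0.\tag{2.2}$$

A point is *feasible* if the two inclusions hold, and *strictly feasible* if they hold with the interior of $\mathcal K$. The matrix $M$ is *copositive-plus* if $\zeta^\top M\zeta\ge0$ on $\mathcal K$, with equality only when $(M+M^\top)\zeta=0$.

Problem (2.2) can always be written as a linear SDCP. Indeed, let $\operatorname{Arw}(\zeta)$ be block diagonal, with one block $\left[\begin{smallmatrix}z_0&\bar z^\top\\ \bar z&z_0I\end{smallmatrix}\right]$ for each cone. Then $\zeta\in\mathcal K$ if and only if $\operatorname{Arw}(\zeta)\succeq0$, and the adjoint $\operatorname{Arw}^*$ maps the positive semidefinite cone onto $\mathcal K$. So (2.2) is equivalent to $X=\operatorname{Arw}(\zeta)$, $\operatorname{Arw}^*(Y)=M\zeta+q$, $X,Y\succeq0$, $\langle X,Y\rangle=0$.

We shall reach (2.2) through variational inequalities. A *cell* is a finite product $C$ of unit balls, unit simplices and compact intervals of length at least one. For a continuous map $F$ on $C$, let

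$$\operatorname{gap}_F(z):=\max_{z'\in C}F(z)^\top(z-z')\qquad(z\in C).$$

The points of zero gap are the solutions of the variational inequality $\mathrm{VI}(F,C)$. A solution exists because $C$ is compact and convex [7, Corollary 2.2.5].

We call the variable in one factor of $C$ a *block*, and the corresponding part of $F$ its *field*. The gap is the sum of the nonnegative gaps of the blocks. For a block $z$ with field $p$ in a ball, a simplex or an interval $[a,b]$, these are respectively

$$p^\top z+\|p\|,\qquad p^\top z-\min_kp_k,\qquad\max\{p(z-a),\,p(z-b)\}.$$

Estimates will refer to a parameter $\beta\ge2$, specified in Section 3. A quantity is *moderate* if its absolute value is at most $\beta^c$, and $a\lesssim b$ means $a\le\beta^cb$. In both cases $c$ is an absolute constant.

A polynomial map on a cell has *size* at most $n$ if it is an affine function of its variables and of a list of scalar products, with at most $n$ variables and products in total. The two factors of each product must be affine in the variables and the earlier products. We always require that products be nested to a depth bounded by an absolute constant, and that $n$, the coefficients and the interval endpoints be moderate. The quantities estimated below are then moderate, so a bound $\lesssim\varepsilon^\gamma$ needs proof only for $\varepsilon\le1$.

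**Lemma 2.2.** *Let $F$ have size $n$ on a cell $C$. Then one can construct a cell $C\times C'$ of dimension $O(n)$ and an affine map $G$ on it such that every solution of $\mathrm{VI}(F,C)$ extends to a solution of $\mathrm{VI}(G,C\times C')$, and*

$$\operatorname{gap}_F(z)\lesssim\operatorname{gap}_G(z,z')^{1/2}\qquad\text{for all }(z,z')\in C\times C'.$$

*Proof.* For $a\in[1,3]$ and $b\in[-1,1]$, introduce blocks $\eta,\eta'\in\mathbb B^2$ and $\xi\in[-4,4]$ with the respective fields

$$-(1,b),\qquad-(a,\xi),\qquad\eta_2'-\eta_2 .$$

All three gaps vanish at $\xi=ab$, $\eta=\eta'=(1,b)/\|(1,b)\|$.

Conversely, suppose that the three gaps are at most $\varepsilon\le1$. If $\|p\|\ge1$, $\eta\in\mathbb B^2$ and $\|p\|-p^\top\eta\le\varepsilon$, then $\|\eta-p/\|p\|\|^2\le2\varepsilon$. With $\chi(r):=r/\sqrt{1+r^2}$, the field of $\xi$ therefore differs from $\chi(\xi/a)-\chi(b)$ by at most $2\sqrt{2\varepsilon}$. If $\xi>ab$, then $\xi>-3$, so this field is at most $\varepsilon$. If $\xi<ab$, then $\xi<3$, so it is at least $-\varepsilon$. As $\chi'\ge17^{-3/2}$ on $[-4,4]$, in both cases

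$$|\xi-ab|\lesssim\sqrt\varepsilon.\tag{2.3}$$

Now process the products in order. After the earlier ones have been replaced, the current product has affine factors $a',b'$. Let $\Lambda\ge1$ bound their absolute values on the current cell. Add the three blocks above with $a=2+a'/\Lambda$ and $b=b'/\Lambda$, and replace $a'b'=\Lambda^2(ab-2b)$ by $\Lambda^2(\xi-2b)$. At the end all fields are affine, and they define $G$. Since the depth is bounded, every $\Lambda$ can be taken moderate.

Giving the new blocks their exact values extends any solution. If $\operatorname{gap}_G=\varepsilon\le1$, then (2.3) and induction on the depth show that each replacement differs from the true product by $\lesssim\sqrt\varepsilon$. The same then holds for the fields of the original blocks, which proves the estimate. □

The next step adapts the classical treatment of polymatrix games [6, 14].

**Theorem 2.3.** *Let $F$ have size $n$ on a cell $C$. Then one can construct a strictly feasible problem (2.2) of dimension $O(n)$, with a copositive-plus matrix and a nonempty compact solution set, and a map $\zeta\mapsto z(\zeta)\in C$ on its feasible set, such that:*

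(a) *every solution of $\mathrm{VI}(F,C)$ equals $z(\zeta)$ for some solution $\zeta$ of (2.2);*

(b) *$\operatorname{gap}_F(z(\zeta))\lesssim\operatorname{res}(\zeta)^{1/2}$ for every feasible $\zeta$;*

(c) *each simplex block of $z(\zeta)$ is a subvector of $\zeta$ divided by the sum of its entries, and this sum is $1$ at solutions.*

*Proof.* Apply Lemma 2.2. Map each interval affinely onto $\mathbb B^1$ and scale its field so that the gap is unchanged. Give each ball an extra first coordinate equal to $1$, with field $0$. The cell becomes

$$\hat C=\prod_{l=1}^LC_l,\qquad C_l=\{z_l\in\mathcal K_l\mid e_l^\top z_l=1\}.$$

Here either $\mathcal K_l$ is a second-order cone and $e_l=(1,0,\dots,0)$, or $\mathcal K_l$ is an orthant and $e_l=\mathbf 1$. Put $e:=(e_l)_l$ and $\mathcal K_0:=\prod_l\mathcal K_l$. Since $e^\top z=L$ on $\hat C$, we can write $G(z)=M_0z$ there.

Let $M_1:=M_0+\kappa ee^\top$ with a moderate $\kappa\ge2\|M_0\|+1$. This does not change the gap on $\hat C$. We have $\|z\|\le\sqrt2\,e^\top z$ for $z\in\mathcal K_0$, and $w+\sqrt2\|w\|e\in\mathcal K_0$ for every $w$. Hence

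$$M_1z-(e^\top z)e\in\mathcal K_0\qquad(z\in\mathcal K_0).\tag{2.4}$$

The required problem, in the unknown $\zeta=(z,\nu)$, is

$$\mathcal K_l\ni z_l\perp(M_1z)_l-\nu_le_l\in\mathcal K_l,\qquad0\le\nu_l\perp e_l^\top z_l-1\ge0\qquad(l=1,\dots,L).\tag{2.5}$$

By (2.4), the point $(2e,\mathbf 1)$ is strictly feasible, and $\zeta^\top M\zeta=z^\top M_1z\ge(e^\top z)^2$ on the cone. If this form vanishes, then $z=0$ and $(M+M^\top)\zeta=((M_1+M_1^\top)z,0)=0$. Thus $M$ is copositive-plus.

If $z$ solves $\mathrm{VI}(G,\hat C)$, put $\nu_l:=z_l^\top(M_1z)_l\ge0$. The linear form $(M_1z)_l-\nu_le_l$ is nonnegative on $C_l$, so it belongs to the self-dual cone $\mathcal K_l$. Thus $(z,\nu)$ solves (2.5).

Finally, let $(z,\nu)$ be feasible with residual $\varepsilon$. Put $r_l:=e_l^\top z_l\ge1$, $\bar z_l:=z_l/r_l$ and $a_l:=\bar z_l^\top(M_1z)_l$. Then $a_l\ge1$ by (2.4), and $a_l\ge\min_{w\in C_l}w^\top(M_1z)_l\ge\nu_l$ by feasibility. Moreover,

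$$\varepsilon=\sum_l\big[(r_l-1)a_l+(a_l-\nu_l)\big].$$

It follows that $\|z-\bar z\|\le\sqrt2\,\varepsilon$ and $\max_{w\in\hat C}(M_1z)^\top(\bar z-w)\le\varepsilon$. Hence $\operatorname{gap}_G(\bar z)\lesssim\varepsilon$. At a solution, $z=\bar z$ and $\nu_l=a_l$, so the solution set is compact. Let $z(\zeta)$ be the point of $C$ represented by $\bar z$. Lemma 2.2 now gives (a) and (b), and (c) holds by construction. □

## 3 Linear SOCCP reformulation of robust Nash equilibrium problems

We work under the following assumption, which allows degenerate ellipsoids.

**Assumption A.** *The uncertainty sets satisfy:*

(a) *$X_{ij}(y)=\{y+\Gamma_{ij}v\mid v\in\mathbb B^{m_j}\}$ with $\Gamma_{ij}\in\mathbb R^{m_j\times m_j}$, for all $i\ne j$;*

(b) *$D_{ij}=\{A_{ij}(u)\mid u\in\mathbb B^{m_im_j}\}$ with $A_{ij}(u):=A^0_{ij}+\sum_{s=1}^{m_im_j}u_sA_{ij}^s$, for all $i,j$;*

(c) *$\psi_i$ is convex on $S_i$, for all $i$.*

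Let $\beta$ be $m+2$ plus the largest absolute value of an entry of the matrices in (a) and (b). The setting of [18] is the following special case.

**Assumption B.** *Every $m_i$ is at least $3$. There are $\sigma_{ij},\rho_{ij}\ge0$ such that Assumption A(a) holds with $\Gamma_{ij}=\sigma_{ij}(I-\mathbf 1\mathbf 1^\top/m_j)$, and $D_{ij}=\{\hat A\mid\|\hat A-A^0_{ij}\|_F\le\rho_{ij}\}$. Each $A_{ii}^0+\rho_{ii}I$ belongs to $\mathcal S_+^{m_i}$.*

In this case $\psi_i(x)=\frac12x^\top(A^0_{ii}+\rho_{ii}I)x$, so Assumption A holds.

We treat the terms of (2.1) one at a time. Fix $i$ and $j$, drop them from the data, and write $x=x^i$, $y=x^j$ and $t=m_j$. Let $\varphi$ be $\psi_i$ or $\phi_{ij}(\cdot,y)$. It is a maximum of smooth functions, and $\partial\varphi(x)$ will denote the convex hull of the gradients at $x$ of those that attain the maximum.

**Definition 3.1.** A *system of order $\gamma$* for the term $\varphi$ consists of a cell $\Omega$, a polynomial field $F(x,y,\omega)$ for $\omega\in\Omega$, and a polynomial *output* $g(x,y,\omega)\in\mathbb R^{m_i}$, with the following properties for all $x\in S_i$ and $y\in S_j$.

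(W1) If $\omega$ has gap $\varepsilon$ for $F(x,y,\cdot)$, then $\varphi(x)-\varphi(x')-g^\top(x-x')\lesssim\varepsilon^\gamma$ for all $x'\in S_i$.

(W2) Every element of $\partial\varphi(x)$ is the output at some $\omega$ of zero gap.

The size of the system is the size of $(F,g)$.

Property (W1) will exclude false equilibria, and (W2) will ensure that none is lost. We begin with the player's own term.

**Lemma 3.2.** *Under Assumption A, $\psi_i$ has a system of order $1/2$ and size $O(m_i^2)$. Under Assumption B, it has one of order $1$ and size $O(m_i)$.*

*Proof.* Use one block $u\in\mathbb B^{m_i^2}$ with field $-\frac12(x^\top A^sx)_{s\ge1}$, and let $g:=\frac12(A(u)+A(u)^\top)x$. The gap is $\varepsilon=\psi_i(x)-\frac12x^\top A(u)x$. The maximizing $u$ form a convex set and $g$ is affine in $u$, which gives (W2). For $\theta\in(0,1]$, convexity yields

$$\theta\big(\psi_i(x')-\psi_i(x)\big)\ge\psi_i(x+\theta(x'-x))-\psi_i(x)\ge\theta g^\top(x'-x)-\varepsilon-\theta^2\|A(u)\|.$$

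Taking $\theta=\sqrt\varepsilon$, or $\theta\downarrow0$ if $\varepsilon=0$, proves (W1). Under Assumption B no block is needed, and we take $g:=(A^0+\rho I)x$. □

For the terms $\phi_{ij}$ we first need blocks that find the largest eigenvalue of a matrix, and cannot settle at another eigenvalue. Let $H\in\mathcal S^t$ satisfy $\|H\|\le1/4$. The variables are a scalar $\lambda$, vectors $z^2,\dots,z^t$ and $\pi$, an upper triangular matrix $R$, and a matrix $Y$, both of order $t$. Put

$$Q:=\lambda I-H,\qquad E:=R^\top R-Q,$$

$$w^1:=(1,0,\dots,0),\qquad w^k:=(z^k,\,1-\|z^k\|^2,\,0,\dots,0)\in\mathbb R^t,\qquad d_k:=(w^k)^\top Qw^k .$$

The blocks and their fields are

$$\begin{array}{l|l}
\text{block}&\text{field}\\ \hline
z^k\in\mathbb B^{k-1}\quad(2\le k\le t)&\text{the first }k-1\text{ entries of }Qw^k\\
\pi\in\Delta^t&(d_1,\dots,d_t)\\
R_{lk}\in[-2,2]\quad(l<k)&E_{lk}\\
R_{kk}\in[0,2]&E_{kk}\\
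Y\text{ with }\|Y\|_F\le1&-E\\
\lambda\in[-\frac12,\frac12]&f:=\sum_k\pi_kd_k-\langle Y,E\rangle
\end{array}\tag{3.1}$$

Everywhere on this cell, $\|Q\|\le1$ and $3/4\le\|w^k\|^2\le1$. The numbers $d_k$ push $\lambda$ down when $Q$ is positive definite. The factorization error $E$ pushes it up when $Q$ has a negative eigenvalue.

**Lemma 3.3.** *If every block in (3.1) has gap at most $\varepsilon\le1$, then*

$$|\lambda_{\min}(Q)|\le9t\sqrt\varepsilon\qquad\text{and}\qquad\min_kd_k\le18t^2\sqrt\varepsilon .$$

*Proof.* Put $\mu:=\lambda_{\min}(Q)=\lambda-\lambda_{\max}(H)$ and $d:=\min_kd_k$.

*Step 1: $d\le\max\{3\sqrt{t\varepsilon},\,2t\mu\}$.* Suppose that $d>3\sqrt{t\varepsilon}$. For $k\ge2$, let $p$ be the field of $z^k$ and put $a:=1-\|z^k\|^2$. From $p^\top z^k+\|p\|\le\varepsilon$ we obtain

$$p^\top z^k\le\varepsilon/2,\qquad a\|p\|\le2(1-\|z^k\|)\|p\|\le2\varepsilon.$$

Since $d\le d_k=p^\top z^k+a(Qw^k)_k\le\varepsilon/2+a$ and $\varepsilon\le d$, we have $a\ge d/2$. Hence $\|p\|\le4\varepsilon/d\le d/(2t)$.

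For $l<k$, the vector $w^l$ is supported on the first $k-1$ coordinates, so $|(w^l)^\top Qw^k|\le d/(2t)$. With $W:=[w^1\cdots w^t]$, diagonal dominance gives $W^\top QW\succeq(d/2)I$. Thus $W$ is invertible, and $\|W\|^2\le t$ implies $\mu\ge d/(2t)$.

*Step 2: if $\mu>t\sqrt\varepsilon$, then $|E_{lk}|\le\sqrt\varepsilon$ for all $l\le k$.* Order these positions column by column, from top to bottom, and assume the bound at all positions before $(l,k)$. Let $E'$ agree with $E$ at those positions and their transposes, and vanish elsewhere. Then $\|E'\|\le t\sqrt\varepsilon$, so $Q+E'$ is positive definite. Write $Q+E'=R'^\top R'$ with $R'$ upper triangular and with positive diagonal. The Cholesky recursion shows that $R$ and $R'$ agree at all earlier positions. Also $|R'_{lk}|\le1$, since the $k$th column of $R'$ has squared norm $Q_{kk}\le1$. Subtracting the two factorizations at $(l,k)$ gives

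$$E_{lk}=R'_{ll}(R_{lk}-R'_{lk})\quad(l<k),\qquad E_{kk}=R_{kk}^2-(R'_{kk})^2\quad(l=k).$$

If $E_{lk}<0$, then $R_{lk}<1$, and the gap of this block is at least $|E_{lk}|$. If $E_{lk}>0$ and $l<k$, then $R_{lk}>-1$, with the same consequence. If $l=k$ and $E_{kk}>0$, the gap is $E_{kk}R_{kk}\ge E_{kk}^{3/2}$. In every case $|E_{lk}|\le\varepsilon^{2/3}\le\sqrt\varepsilon$.

*Step 3.* The blocks $\pi$ and $Y$ give $0\le f-(d-\|E\|_F)\le2\varepsilon$.

If $\mu\le0$, then $\lambda\le1/4$, so the block $\lambda$ gives $f\ge-4\varepsilon$. Since $E\succeq-Q$, Step 1 yields

$$-\mu\le\|E\|_F\le d-f+2\varepsilon\le3\sqrt{t\varepsilon}+6\varepsilon\le9t\sqrt\varepsilon.$$

If $\mu>t\sqrt\varepsilon$, then $\lambda\ge-1/4$, so $f\le4\varepsilon$. Step 2 yields

$$\tfrac34\mu\le d\le f+\|E\|_F\le4\varepsilon+t\sqrt\varepsilon\le5t\sqrt\varepsilon.$$

Thus $|\mu|\le9t\sqrt\varepsilon$ in all cases, and Step 1 gives the bound on $d$. □

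Now let $\Phi$ be the matrix with rows $x^\top A^s$, $s\ge1$, and put

$$b:=\Phi y,\qquad T:=\Phi\Gamma,\qquad c:=\Gamma^\top(A^0)^\top x,$$

$$J(u,v):=c^\top v+u^\top(b+Tv),\qquad h(v):=c^\top v+\|b+Tv\|.$$

Then $x^\top A(u)(y+\Gamma v)=x^\top A^0y+J(u,v)$. Since $h$ is convex,

$$\phi(x,y)=x^\top A^0y+h^*,\qquad h^*:=\max_{\|v\|=1}h(v).\tag{3.2}$$

It is not enough to make $u$ and $v$ best replies to each other. For $J=uv+v/2$ on $[-1,1]^2$, the pair $(-1,-1)$ has this property but is not a maximizer. We therefore keep a list of pairs $(u^l,v^l)$ and force it to contain a global maximizer.

**Lemma 3.4.** *Under Assumption A, $\phi_{ij}$ has a system of order $1/4$ and size $O((m_i+m_j)^3)$.*

*Proof.* Choose a constant $\kappa\in(0,1]$, with $1/\kappa$ moderate, such that $H:=\kappa(T^\top T-cc^\top)$ satisfies $\|H\|\le1/4$ for all $x\in S_i$. Take the blocks (3.1) for this $H$. Index the list by

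$$\mathcal L:=\{0\}\cup\mathcal L_1\cup\mathcal L_2,\qquad\mathcal L_1:=\{1,\dots,m_i+1\},\qquad\mathcal L_2:=\{1,\dots,t\}\times\{+,-\},$$

and add the blocks

$$\begin{array}{l|l}
\text{block}&\text{field}\\ \hline
\alpha\in\Delta^{|\mathcal L|}&-(J(u^l,v^l))_{l\in\mathcal L}\\
u^l\in\mathbb B^{m_im_j}\quad(l\in\mathcal L)&-(b+Tv^l)\\
v^0\in\mathbb B^t&-c\\
v^l\in\mathbb B^t\quad(l\in\mathcal L_1)&-(c+T^\top u^l)\\
\bar v\in\mathbb B^t&p:=Q\bar v-\kappa(T^\top b+\tau c)\\
\theta_l\in[0,4]\quad(l\in\mathcal L_2)&\|v^l\|^2-1
\end{array}$$

Here $v^l:=\bar v\pm\theta_lw^k$ for $l=(k,\pm)\in\mathcal L_2$. The scalar $\tau$ and the output are

$$\tau:=\sum_{l\in\mathcal L}\alpha_lJ(u^l,v^l),\qquad g:=\sum_{l\in\mathcal L}\alpha_lA(u^l)(y+\Gamma v^l).$$

*Size.* The matrices $\Phi^\top\Phi$ and $H$ are linear in $xx^\top$. Given $xx^\top$ and $\tau$, the blocks (3.1) and the field $p$ need $O(t^3)$ products. Each of the $O(m_i+t)$ pairs needs $O(m_it)$ variables and products, because $b+Tv^l$ is linear in $x(y+\Gamma v^l)^\top$ and $c+T^\top u^l=\Gamma^\top A(u^l)^\top x$. The depth is bounded.

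*Proof of (W1).* Let the gap be $\varepsilon\le1$. We first claim that

$$\big|\|v^l\|^2-1\big|\le\sqrt{6\varepsilon}\qquad(l\in\mathcal L_2).\tag{3.3}$$

Put $a:=\|v^l\|^2-1$. If $a<0$, then $\theta_l\|w^k\|<2$, so $\theta_l<3$ and $|a|\le\varepsilon$. If $a>0$, then $a\theta_l\le\varepsilon$ and $a\le(1+\theta_l)^2-1\le6\theta_l$, so $a^2\le6\varepsilon$. This proves (3.3), using only the gap of $\theta_l$.

The blocks $u^l$, $\alpha$ and $v^0$ give

$$h(v^l)\le\tau+2\varepsilon\quad(l\in\mathcal L),\qquad\|c\|\le h(v^0)+\varepsilon\le\tau+3\varepsilon.\tag{3.4}$$

With all blocks held fixed, define the quadratic function

$$\Psi(v):=\kappa\big(\|b+Tv\|^2-(\tau-c^\top v)^2\big)+\lambda(1-\|v\|^2).$$

Its expansion at $\bar v$ is

$$\Psi(\bar v+\delta)=\Psi(\bar v)-2p^\top\delta-\delta^\top Q\delta.\tag{3.5}$$

By (3.4), $0\le\|b+Tv^l\|\le\tau-c^\top v^l+2\varepsilon$. Squaring and using (3.3), we get $\Psi(v^l)\lesssim\sqrt\varepsilon$ for every $l\in\mathcal L_2$.

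Choose $l=(k,\pm)$ with $d_k$ minimal and $\pm p^\top w^k\le0$. By (3.5) and Lemma 3.3,

$$\Psi(\bar v)\le\Psi(v^l)+\theta_l^2d_k\lesssim\sqrt\varepsilon.$$

For any $v\in\mathbb B^t$, the block $\bar v$ gives $-p^\top(v-\bar v)\le\varepsilon$. Applying (3.5) and Lemma 3.3 again,

$$\Psi(v)\le\Psi(\bar v)+2\varepsilon+4|\lambda_{\min}(Q)|\lesssim\sqrt\varepsilon .$$

For unit vectors $v$ this implies $\|b+Tv\|-|\tau-c^\top v|\lesssim\varepsilon^{1/4}$. Since $\tau-c^\top v\ge-3\varepsilon$ by (3.4), we conclude from (3.2) that

$$\phi(x,y)-g^\top x=h^*-\tau\lesssim\varepsilon^{1/4}.$$

By (3.3), every $v^l$ lies within $\sqrt{6\varepsilon}$ of $\mathbb B^t$. Hence $g^\top x'-\phi(x',y)\lesssim\sqrt\varepsilon$ for all $x'\in S_i$. Adding the last two estimates proves (W1).

*Proof of (W2).* By Carathéodory's theorem, an element of $\partial\varphi(x)$ is a convex combination $\sum_{l\in\mathcal L_1}\alpha_lA(u^l)(y+\Gamma v^l)$ in which every pair maximizes $J$ over the two balls. Fix these pairs and weights, and set $\alpha_l=0$ for $l\notin\mathcal L_1$. The remaining blocks form a variational inequality on a cell; choose a solution of it. By (3.3), all $v^l$ then lie in $\mathbb B^t$, so $J(u^l,v^l)\le h^*$ for all $l$. Therefore $\alpha$ has zero gap. The fixed pairs have zero gap because they are maximizers. □

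For balls a much smaller system suffices, because the worst case has a concave description.

**Lemma 3.5.** *Under Assumption B, $\phi_{ij}$ has a system of order $1$ and size $O(m_i+m_j)$.*

*Proof.* For $v\in\mathbb B^t$ define

$$\ell(v):=\big(\|y\|^2+2y^\top\Gamma v+\sigma^2\big)^{1/2},\qquad k_x(v):=x^\top A^0(y+\Gamma v)+\rho\|x\|\ell(v).$$

Since $\mathbf 1^\top(y+\Gamma v)=1$, we have $t^{-1/2}\le\|y+\Gamma v\|\le\ell(v)\le1+\sigma$. Thus $\ell$ and $k_x$ are smooth and concave. We claim that

$$\phi(x,y)=\max_{v\in\mathbb B^t}k_x(v)\qquad\text{for all }x\in\mathbb R^{m_i}.\tag{3.6}$$

Maximizing over $D$ first gives the same formula with $\|y+\Gamma v\|$ in place of $\ell(v)$. This proves "$\le$". The two expressions agree on unit vectors of $\mathbf 1^\perp$, so it remains to find a maximizer of $k_x$ among these. Projection onto $\mathbf 1^\perp$ leaves $\Gamma v$ unchanged, so some maximizer lies in $\mathbf 1^\perp$. As $t\ge3$, this subspace contains $\delta\ne0$ with $y^\top\Gamma\delta=0$ and $x^\top A^0\Gamma\delta\ge0$. Moving along $\delta$ to the unit sphere does not decrease $k_x$, and (3.6) follows.

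By (3.6), $\phi(\cdot,y)$ is the support function of the compact convex set

$$\mathcal G:=\{A^0(y+\Gamma v)+\rho w\mid v\in\mathbb B^t,\ \|w\|\le\ell(v)\}.$$

Hence $\mathcal G$ is the convex hull of all vectors $\hat A\hat y$ with $\hat A\in D$ and $\hat y\in X(y)$. Take the blocks

$$\begin{array}{l|l}
\text{block}&\text{field}\\ \hline
u\in\mathbb B^{m_i}&-x\\
r\in[0,2+\sigma]&r^2-\ell(v)^2\\
v\in\mathbb B^t&-\Gamma^\top\big(r(A^0)^\top x+\rho(u^\top x)y\big)
\end{array}$$

and the output $g:=A^0(y+\Gamma v)+\rho ru$. The size is $O(m_i+t)$.

Let the gap be $\varepsilon\le1$. The block $u$ gives $0\le\|x\|-u^\top x\le\varepsilon$. The gap of $r$ is $(r^2-\ell(v)^2)r$ if $r\ge\ell(v)$, and $(\ell(v)^2-r^2)(2+\sigma-r)$ otherwise. In both cases $|r-\ell(v)|\le t\varepsilon$. So the field of $v$ differs from $-\ell(v)\nabla k_x(v)$ by $\lesssim\varepsilon$, and concavity gives $\phi(x,y)-k_x(v)\lesssim\varepsilon$. Therefore $\phi(x,y)-g^\top x\lesssim\varepsilon$. The distance from $g$ to $\mathcal G$ is at most $\rho t\varepsilon$, so $g^\top x'-\phi(x',y)\lesssim\varepsilon$ on $S_i$. This proves (W1).

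An element $g$ of $\partial\varphi(x)$ lies in $\mathcal G$ and satisfies $g^\top x=\phi(x,y)$. Hence $g=A^0(y+\Gamma v)+\rho\ell(v)x/\|x\|$ for a maximizer $v$ of $k_x$. With $u=x/\|x\|$ and $r=\ell(v)$, all three gaps vanish, which proves (W2). □

Joining the systems of all players gives the main result.

**Theorem 3.6.** *Suppose that the game of Section 2.1 satisfies Assumption A. Then one can construct a linear SOCCP (2.2) of dimension $O(N\sum_im_i^3)$, in unknowns $\zeta=(\zeta^1,\dots,\zeta^N,\zeta')$ with $\zeta^i\in\mathbb R^{m_i}$, that has the following properties.*

(a) *A vector $\mathbf x$ is a robust Nash equilibrium if and only if $(\mathbf x,\zeta')$ solves the SOCCP for some $\zeta'$.*

(b) *The SOCCP is strictly feasible, its matrix is copositive-plus, and its solution set is nonempty and compact.*

(c) *For every feasible $\zeta$, the profile given by $x^i:=\zeta^i/\mathbf 1^\top\zeta^i$ satisfies $\operatorname{reg}(\mathbf x)\le\beta^c\operatorname{res}(\zeta)^{1/8}$, where $c$ is an absolute constant.*

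(d) *For rational data, $M$ and $q$ are rational and computable in polynomial time.*

*Under Assumption B, the same holds with dimension $O(Nm)$ and with exponent $1/2$ in* (c).

*Proof.* Take the system of Lemma 3.2 for every $\psi_i$ and that of Lemma 3.4 for every $\phi_{ij}$. Call their outputs $g_{ii}$ and $g_{ij}$. Add the blocks $x^i\in S_i$ with fields $\sum_{j=1}^Ng_{ij}$. This defines a polynomial map $F$ of size $O(N\sum_im_i^3)$ on a cell $C$.

Let $(\mathbf x,\omega)\in C$ have gap $\varepsilon\le1$. For $x'\in S_i$, the block $x^i$ gives $\sum_jg_{ij}^\top(x^i-x')\le\varepsilon$. Adding (W1) over the terms of (2.1), we obtain

$$\operatorname{reg}(\mathbf x)\lesssim\operatorname{gap}_F(\mathbf x,\omega)^{1/4}.\tag{3.7}$$

Conversely, let $\mathbf x$ be a robust Nash equilibrium. Let $\mathcal G_i$ be the sum of the sets $\partial\varphi(x^i)$ over the terms $\varphi$ of $\tilde f_i$. This set is compact and convex. By Danskin's theorem, the derivative of $\tilde f_i(\cdot,x^{-i})$ at $x^i$ in a direction $\delta$ is $\max_{g\in\mathcal G_i}g^\top\delta$. Optimality of $x^i$ gives

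$$\min_{x'\in S_i}\max_{g\in\mathcal G_i}g^\top(x'-x^i)\ge0.$$

By the minimax theorem, a single $g\in\mathcal G_i$ satisfies $g^\top(x'-x^i)\ge0$ for all $x'\in S_i$. Realize each of its summands by (W2). Doing so for every player extends $\mathbf x$ to a solution of $\mathrm{VI}(F,C)$.

Theorem 2.3 now gives (a)–(c). The construction uses only rational operations on the data and scaling constants, which can be chosen as powers of two. This gives (d).

Under Assumption B, use Lemma 3.5 and the second part of Lemma 3.2 instead. The size is then $O(Nm)$, and (3.7) holds with exponent $1$. □

**Corollary 3.7.** *Suppose that Assumption A holds. Let $n$ be the applicable dimension bound of Theorem 3.6, and let $\delta\in(0,1)$. One can construct an affine variational inequality on a polytope, with $O(n\log(\beta/\delta))$ variables and constraints, every solution of which contains a profile of regret at most $\delta$. Such a profile can be found by finitely many pivot steps.*

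*Proof.* Apply Lemma 2.2 to the map $F$ above to get an affine map $G$. Ben-Tal and Nemirovski [2] construct, for $\eta\in(0,1)$, a polytope $P$ with $(1-\eta)\mathbb B^k\subseteq P\subseteq\mathbb B^k$ that is the projection of a polyhedron with $O(k\log(2/\eta))$ variables and inequalities. The auxiliary variables can be bounded without changing $P$. Replace every ball by this description, with zero field on the auxiliary variables.

A solution of the new problem gives a point of the original cell with $\operatorname{gap}_G\lesssim\eta$. By Lemma 2.2 and (3.7), its regret is $\lesssim\eta^{1/8}$. Take $\eta=\delta^8\beta^{-c}$ with a large absolute constant $c$.

The pivotal method of Cao and Ferris [4] solves, or shows to be infeasible, an affine variational inequality whose matrix is copositive-plus on the recession cone of the polyhedron. Here that cone is $\{0\}$ and a solution exists, so the method finds one. □

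## 4 Examples

The first example shows that orthants cannot replace second-order cones in Theorem 3.6.

**Example 4.1.** Let $N=2$, $m_1=2$, $m_2=1$ and $\Gamma_{ij}=0$. Let $D_{12}$ be the unit ball centered at $(1/2,0)^\top$, and let the other $D_{ij}$ be $\{0\}$. Player 1 minimizes $x_1/2+\|x\|$. With $d=x_2-x_1$, this equals $(1-d)/4+\sqrt{(1+d^2)/2}$, whose unique minimizer is $d=1/\sqrt7$. The only equilibrium is therefore irrational. A solvable linear complementarity problem over an orthant with rational data has a rational solution, so it cannot satisfy both (a) and (d).

The second example shows that a player's own problem need not have a second-order cone representation.

**Example 4.2.** Let $N=2$, $m_1=7$, $m_2=4$ and $D_{11}=\{0\}$, and let player 2 have zero cost. Let the columns of $U\in\mathbb R^{4\times3}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\Gamma_{12}=UU^\top$. As $\dim\mathcal S^3=6$, there is a linear map $Z:\mathbb R^7\to\mathcal S^3$ such that $Z(\Delta^7)$ contains the unit ball of the spectral norm. For $s=1,2,3$, define $A_{12}^s$ by letting $x^\top A^s_{12}$ be the $s$th row of $Z(x)U^\top$. Let the other $A_{12}^s$ vanish. Then

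$$\tilde f_1(x,\mathbf 1/4)=\|Z(x)\|.$$

The map $Z$ sends the sublevel set $\{x\in\Delta^7\mid\|Z(x)\|\le1\}$ onto $\{X\mid-I\preceq X\preceq I\}$. Suppose that this sublevel set were a linear image of an affine section of a finite product of second-order cones. After translation by $I$ and homogenization, the same would hold for $\mathcal S_+^3$. Fawzi [8] proved that $\mathcal S^3_+$ has no such representation.

The last example concerns the independence of the cost matrices.

**Example 4.3.** Suppose that one ellipsoid may constrain several of a player's cost matrices jointly. Given a graph, create an opponent $j$ for each vertex, with $m_j=1$ and $\hat x^j\in[0,2]$. Player 1 has two pure strategies. The first costs $\sum u_{jl}(\hat x^j-\hat x^l)$, summed over the edges $jl$, where $\|u\|\le1$. The second costs a constant $a$, supplied by one more opponent with no uncertainty. All opponents have zero cost. If $\mu$ is the size of a maximum cut, the worst cost of player 1 is $2\sqrt\mu\,x_1+ax_2$.

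Given an integer $k\ge1$, choose a rational $a$ of polynomial length between $2\sqrt{k-1}+1/(4k)$ and $2\sqrt k-1/(4k)$. At any profile with regret below $1/(8k)$, we have $\mu\ge k$ if and only if $x_2>1/2$.

A rational problem of the form (2.5) has rational feasible points with residual at most $2^{-b}$ and with length polynomial in $b$ and the input length. To get one, move a solution slightly towards $(2e,\mathbf 1)$ and round. If a problem of this form with properties (c) and (d) existed for joint ellipsoids, these points would certify both answers to MAX-CUT. Such an extension would therefore imply $\mathrm{NP}=\mathrm{coNP}$.

## 5 Concluding remarks

For quadratic games with independent ellipsoidal uncertainty sets and convex worst-case own terms, we have described all robust Nash equilibria by one strictly feasible, copositive-plus linear SOCCP. Since every linear SOCCP can be written as a linear SDCP, this settles both questions raised in [18].

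The matrix of the SOCCP is not monotone in general, and we claim no polynomial bound on the number of pivots in Corollary 3.7. We have not tested the reformulation numerically, and its scaling constants may matter in practice. We do not know whether the cubic dimension for ellipsoids or the exponents in Theorem 3.6(c) are best possible.

## References

[1] Aghassi, M., Bertsimas, D.: Robust game theory. Mathematical Programming **107**, 231–273 (2006)

[2] Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Mathematics of Operations Research **26**, 193–205 (2001)

[3] Burer, S., Anstreicher, K.M.: Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017 (2026)

[4] Cao, M., Ferris, M.C.: A pivotal method for affine variational inequalities. Mathematics of Operations Research **21**, 44–64 (1996)

[5] Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity of computing a Nash equilibrium. SIAM Journal on Computing **39**, 195–259 (2009)

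[6] Eaves, B.C.: Polymatrix games with joint constraints. SIAM Journal on Applied Mathematics **24**, 418–423 (1973)

[7] Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

[8] Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Mathematical Programming **175**, 109–118 (2019)

[9] Filos-Ratsikas, A., Hansen, K.A., Høgh, K., Hollender, A.: FIXP-membership via convex optimization: games, cakes, and markets. arXiv:2111.06878 (2021)

[10] Harsanyi, J.C.: Games with incomplete information played by "Bayesian" players, Part I. Management Science **14**, 159–182 (1967)

[11] Hayashi, S., Yamashita, N., Fukushima, M.: Robust Nash equilibria and second-order cone complementarity problems. Journal of Nonlinear and Convex Analysis **6**, 283–296 (2005)

[12] Hildebrand, R.: An LMI description for the cone of Lorentz-positive maps II. Linear and Multilinear Algebra **59**, 719–731 (2011)

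[13] Ho-Nguyen, N., Kılınç-Karzan, F.: A second-order cone based approach for solving the trust-region subproblem and its variants. SIAM Journal on Optimization **27**, 1485–1512 (2017)

[14] Howson, J.T.: Equilibria of polymatrix games. Management Science **18**, 312–318 (1972)

[15] Ickstadt, C., Theobald, T., Tsigaridas, E., Varvitsiotis, A.: Semidefinite network games: multiplayer minimax and complementarity problems. arXiv:2310.20333 (2023)

[16] Luo, G.: Mixed complementarity problems for robust optimization equilibrium in bimatrix game. Applications of Mathematics **57**, 503–520 (2012)

[17] Nishimura, R., Hayashi, S., Fukushima, M.: Robust Nash equilibria in N-person non-cooperative games: uniqueness and reformulation. Pacific Journal of Optimization **5**, 237–259 (2009)

[18] Nishimura, R., Hayashi, S., Fukushima, M.: Semidefinite complementarity reformulation for robust Nash equilibrium problems with Euclidean uncertainty sets. Journal of Global Optimization **53**, 107–120 (2012). Theorem numbers refer to Technical Report 2010-010, Kyoto University.
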